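# What Spatiotemporal Noise-Contrastive Estimation Learns When the Model Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models trained along a stochastic interpolant now report likelihoods that compete with those of normalized models. The energy is normalized at the noise end, and training is trusted to carry this normalization to the data end. This is justified when the model is exact. We ask what is reported when it is not. For Spatiotemporal Noise-Contrastive Estimation with self scores, the answer is a variational bound. On arbitrary data in $d$ dimensions, a smooth model whose loss is no worse than chance outputs the evidence lower bound of the diffusion model built from its own gradient. The mean absolute discrepancy is $O(\sqrt d+hd)$ at step size $h$, and this rate is sharp. Up to this error, the reported negative log-likelihood cannot fall below the entropy, and its excess equals both the score matching error and the mean absolute log-density error. A small-step formula for general denoising drifts shows that self scores are essentially the only oracle-free choice that never undercuts the entropy. The model is nevertheless not normalized: its mass and mode weights can be wrong by a factor exponential in $d$.

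## 1 Introduction

Density models are usually compared by their negative log-likelihood (NLL) on test data. The comparison is meaningful because a normalized model cannot score below the entropy of the data. An Energy-based Model (EBM) has no such protection, since adding a constant to its log-density improves its score for free.

Recent methods address this by learning the energy across noise levels [1–4]. They fix the constant at the highest level, where the density is known, and use a loss that links the levels. Yu et al. [1] unify many of them as Spatiotemporal Noise-Contrastive Estimation (stNCE). Their variant stNCE-s classifies noising steps against denoising steps driven by the model's own score. Combined with denoising score matching, it reports 2.94 bits per dimension on ImageNet64, below every normalized model in their comparison.

No network is exact on such data. A fixed small error per coordinate adds up to order $d$, which is the scale on which bits per dimension are measured. We therefore ask: *what does the reported likelihood measure when the model is wrong, and can it beat the entropy?*

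**Contributions.** We answer this for stNCE-s at finite step size, assuming only that the data have a second moment. The value of the loss measures the model's consistency with the heat equation (Theorem 1). A loss near chance forces the one-shot log-density to equal a diffusion evidence lower bound (ELBO), up to an error whose order we determine exactly (Theorem 2 and Proposition 4). This yields matching upper and lower bounds on the log-density error, with no isoperimetric constant (Corollary 3). We then compute what other kernels report and characterize those that never undercut the entropy (Theorem 5 and Proposition 6). Finally, we identify a failure mode of spatiotemporal learning itself (Proposition 7).

## 2 Background

**Stochastic interpolants.** Let $X\sim\mu$ be data in $\mathbb R^d$ with a finite second moment, and let $x_t=tX+(1-t)Z$ with $Z$ standard Gaussian. We use the coordinates $y=x_t/t$ and $v=(1-t)^2/t^2$. Then $y$ has density $q_v=\mu*\gamma_v$, where $\gamma_v$ is the density of $\mathcal N(0,vI)$.

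Fix noise levels $v_i=v_0e^{ih}$ for $0\le i\le n$, with $L=nh\ge1$. Write
$$\Delta_i=v_i-v_{i-1},\qquad q_i=q_{v_i},\qquad s_i=\nabla\log q_i,$$
and let $\|\cdot\|_i$ be the norm of $L^2(q_i)$. The noising chain starts at $Y_0\sim q_0$ and has independent increments $Y_i-Y_{i-1}\sim\gamma_{\Delta_i}$. The target is the cleanest density $q_0$, whose entropy we denote by $H$.

**Reported likelihood.** A model is a family of log-densities $\ell_0,\dots,\ell_n$, each a negative energy minus a learned constant. Only the noisiest is required to satisfy $\int e^{\ell_n}=1$. The reported likelihood is $\mathrm{NLL}=-\mathbb E\,\ell_0(Y_0)$.

**Learning the energy with the forward-reverse kernel.** stNCE draws an ordered pair of levels, here uniformly among neighbours, and moves a sample from the first level to the second. Write $y$ for the point at level $i-1$ and $y'$ for the point at level $i$. Noising and denoising pairs have laws
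$$P_i=q_{i-1}(y)\,\gamma_{\Delta_i}(y'-y),\qquad Q_i=q_i(y')\,\gamma_{\Delta_i}\big(y-y'-\Delta_ib_i(y')\big),$$
where $b_i$ is a drift. The logit is $\log(P_i/Q_i)$ with the model in place of the true densities:
$$F_i(y,y')=\ell_{i-1}(y)-\ell_i(y')-\langle b_i(y'),y-y'\rangle+\tfrac{\Delta_i}{2}|b_i(y')|^2. \tag{1}$$
With $\mathrm{sp}(u)=\log(1+e^u)$, the loss is
$$\mathcal L=\frac1n\sum_{i=1}^n\Big(\mathbb E_{P_i}\mathrm{sp}(-F_i)+\mathbb E_{Q_i}\mathrm{sp}(F_i)\Big).$$
A classifier at chance has $\mathcal L=2\log2$. In our coordinates, the exponential integrator with *self scores* used in [1] is
$$b_i=\kappa\nabla\ell_i,\qquad \kappa=1+\tanh(h/4).$$

**The diffusion ELBO.** Starting from $e^{\ell_n}$ and applying the denoising steps in turn defines a diffusion model, with a normalized output density $\hat q$. Its ELBO [5] is
$$\mathcal B(y)=\mathbb E\Big[\ell_n(Y_n)+\sum_{i}\log\frac{\gamma_{\Delta_i}(Y_{i-1}-Y_i-\Delta_ib_i(Y_i))}{\gamma_{\Delta_i}(Y_i-Y_{i-1})}\ \Big|\ Y_0=y\Big]\le\log\hat q(y).$$
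The logits telescope, as in the Radon–Nikodym estimator of He et al. [3]:
$$\ell_0(y)-\mathcal B(y)=\mathbb E\Big[\sum_iF_i(Y_{i-1},Y_i)\ \Big|\ Y_0=y\Big]. \tag{2}$$

## 3 Limitations of current guarantees

**Statistical guarantees assume an exact model.** The theorems of [1] require a well-specified model and a fixed kernel, and they leave out stNCE-s. The normalization argument of Guth et al. [2] concerns the exact solution. The efficiency of score matching depends on isoperimetric constants [6], which Qin and Risteski [7] avoid by annealing, for well-specified Gaussian mixtures.

**Variational guarantees concern a different density.** Score matching controls the likelihood of the diffusion sampler [8, 9], which is not the one-shot energy. The two agree when the energy solves the log-Fokker–Planck equation, by the verification argument of stochastic control [10]. Several works penalize the residual of that equation [3, 4, 11], or use it to compare stochastic and deterministic samplers [11, 12]. We build on this link. To our knowledge, it was not known whether a classification loss at finite step controls the residual.

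**A small loss is not enough in general.** By (2), inflating the density raises the logits of noising pairs, which lowers their loss. Only the denoising pairs resist, and only if their logits are similar. Lemma 9 shows that the mean logits of the two classes differ by about
$$\Delta_i\langle\nabla\ell_i-b_i,\ s_i-b_i\rangle .$$
Summed over levels, this is typically of order $Ld$. Self scores nearly cancel the first factor, however wrong the model is.

## 4 Learning the ELBO by spatiotemporal differences

In this section, the kernel uses self scores. We call a model **$\beta$-regular**, for $\beta\ge1$, if each $\ell_i$ is $C^3$ and
$$v_i\|\nabla^2\ell_i\|_{\rm op}\le\beta,\qquad v_i^{3/2}\,|\nabla\operatorname{tr}\nabla^2\ell_i|\le\beta\sqrt d\qquad\text{everywhere},$$
$$\sqrt{v_i}\,\|\nabla\ell_i\|_i\le\beta\sqrt d,\qquad \sqrt{v_i}\,\|\nabla\ell_i-\nabla\ell_{i-1}\|_i\le\beta h\sqrt d\qquad(i\ge1).$$
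Each condition asks that a derivative of the model be of order one per coordinate, in units of the noise. The model need not be log-concave or accurate, and no such condition is placed on the true densities. We assume $h\le1/(4\beta)$ and write $C$ for constants that depend only on $\beta$.

**What the loss measures.** Define the model's one-step residual in the heat equation, and a penalty function:
$$r_i=\log\big(e^{\ell_{i-1}}*\gamma_{\Delta_i}\big)-\ell_i,\qquad \rho(u)=2\log\cosh(u/2).$$

**Theorem 1 (The loss measures self-consistency).** *For every data distribution and every $\beta$-regular model,*
$$\Big|\mathcal L-2\log2-\frac1n\sum_{i=1}^n\mathbb E\,\rho\big(r_i(Y_i)\big)\Big|\le Ch^2d .$$

The proofs of this theorem and the next two results are in Appendix A.2. The small-step loss with oracle scores is led by a score matching term of order $hd$ [1]. No such term appears here: a regular diffusion of the *wrong* distribution has loss within $Ch^2d$ of chance. This does not contradict consistency, because the stop-gradient update is not the gradient of this value.

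**What the energy learns.** Let $\eta=(\mathcal L-2\log2)_+$, which can be estimated on held-out pairs, and set
$$\delta=L(\sqrt d+hd)+n(\eta+\sqrt\eta).$$

**Theorem 2 (The energy is an ELBO).** *For every data distribution and every $\beta$-regular model,*
$$\mathbb E\,\big|\ell_0(Y_0)-\mathcal B(Y_0)\big|\le C\delta .$$

If the loss is no worse than chance, the error per dimension is $O(L(d^{-1/2}+h))$. At $h=d^{-1/2}$, any bounded loss gives an error per dimension of $O(L/\sqrt d)$.

To state the consequences, let $K=\mathrm{KL}(q_n\|e^{\ell_n})$ and define the likelihood-weighted score matching error
$$J=K+\tfrac12\sum_{i=1}^n\Delta_i\|\nabla\ell_i-s_i\|_i^2 .$$

**Corollary 3 (Meaning of the reported likelihood).** *Under the same assumptions:*

1. *The reported value is nearly attained by a normalized model:*
$$\mathrm{NLL}\ge-\mathbb E\log\hat q(Y_0)-C\delta\ge H-C\delta.$$
2. *Errors are one-sided: $\mathbb E\,(\ell_0-\log q_0)_+(Y_0)\le C\delta$.*
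3. *The three numbers $\mathrm{NLL}-H$, $\ \mathbb E|\ell_0-\log q_0|(Y_0)$ and $J$ agree to within $C\delta$.*
4. *Let $A$ have true mass $w>0$ and model mass $M=\int_Ae^{\ell_0}<\infty$. Let $q_A$ and $p_A$ be the normalized restrictions of $q_0$ and $e^{\ell_0}$ to $A$. Then*
$$\Big|\log\frac Mw-\mathrm{KL}(q_A\|p_A)+\mathbb E_{q_A}[\log q_0-\mathcal B]\Big|\le \frac{C\delta}{w}.$$

By the third statement, ranking models by their reported NLL ranks them by log-density error, up to $C\delta$, although no partition function is computed. The same statement turns score accuracy into density accuracy with constant one, however multimodal the data are. This agrees with the finding of [1] that a small weight on the classification term works well alongside denoising score matching. That term only needs to bring the loss near chance.

**Proposition 4 (Sharpness).** *Let $\mu$ be the point mass at the origin, so that $q_0$ is Gaussian. There is an absolute $h_0>0$ such that, for all $h\le h_0$ and $L\ge1$:*

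1. *For every $d$, some $2$-regular model has $\mathcal L\le2\log2$ and $\mathrm{NLL}\le H-L(\sqrt d+hd)/53$.*
2. *For $d\ge2$, some sequence of Gaussian models with unbounded curvature has $\mathcal L\to0$ and $\mathrm{NLL}\to-\infty$.*

The proof is in Appendix A.3. Since $-\mathbb E\mathcal B(Y_0)\ge H$, the rate in Theorem 2 at $\eta=0$ is optimal jointly in $d$, $h$ and $L$. Regularity cannot be dropped either.

## 5 Other perturbation kernels

We now allow any drift, and suppose that the learned constants minimize $\mathcal L$. This holds at every stationary point of population training with one free constant per level, with or without an added score matching loss. The minimization is Bennett's acceptance ratio method [13], and its small-step limit is akin to escorted thermodynamic integration [14]. Unlike in those settings, the samples do not come from the model.

**Infinitesimal limit.** Fix $d$, a range $[v_0,V]$, and a compactly supported $\mu$. Let $\ell_i=U(\cdot,v_i)-z_i$ and $b_i=\kappa\,b(\cdot,v_i)$, with $v_n=V$ and $z_n$ normalizing. Assume that $U$ is smooth, with bounded second and third derivatives in $y$. Assume also that $\partial_vU$, $\nabla\partial_vU$, $b$ and $\nabla b$ are continuous and grow at most polynomially in $y$, uniformly in $v$. Write $s=\nabla\log q_v$.

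**Theorem 5 (Reported likelihood for any drift).** *If $z_0,\dots,z_{n-1}$ minimize $\mathcal L$, then as $n\to\infty$,*
$$\mathrm{NLL}\ \longrightarrow\ H+K+\frac12\int_{v_0}^V\mathbb E_{q_v}\langle s-\nabla U,\ s-b\rangle\,dv. \tag{3}$$
*Fitting $z(v)$ by time score matching, as in Dual Score Matching [2], gives the same value with $b=0$.*

We prove this in Appendix A.4. The integrand pairs the score error of the energy with that of the kernel. A similar product appears in the likelihood of probability flow ODEs [15].

| Drift | Method | Limit of $\mathrm{NLL}-H-K$ |
|---|---|---|
| $b=\nabla U$ | self scores | $\frac12\int\mathbb E\lvert s-\nabla U\rvert^2$, never negative |
| $b=s$ | oracle scores | $0$, however wrong the model is |
| $b=0$ | white noise of variance $\Delta_i$; Dual Score Matching | $\frac12\int\mathbb E\langle s-\nabla U,s\rangle$, of either sign |

In the last row, scores that are too large by a factor $1+\epsilon$ contribute $-\frac\epsilon2\int\mathbb E|s|^2$, which can be as low as $-\epsilon Ld/2$. That row equals the first if the scores are calibrated, meaning $\mathbb E_{q_v}\langle s-\nabla U,\nabla U\rangle=0$. Self scores need no such condition, and this essentially characterizes them.

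**Proposition 6 (Uniqueness of self scores).** *Let $U=\log(\nu*\gamma_v)$, where $\nu$ has compact support with non-empty interior. Fix a drift $b$, which may depend on the model but not on the data. The limit (3) is at least $H$ for every compactly supported $\mu$ and every choice of cleanest level in $[v_0,V)$ if and only if*
$$\nabla\cdot\big(e^U(b-\nabla U)\big)\equiv0 .$$
*In that case, $b$ reports the same value as self scores on all such data.*

The proof is also in Appendix A.4.

## 6 Failure modes

The likelihood in Corollary 3 is attained by the diffusion sampler $\hat q$. The EBM itself can be far from normalized.

Let $a:[0,L]\to[1-\epsilon_0,1+\epsilon_0]$ be $\epsilon_0$-Lipschitz with $a(L)=1$, where $\epsilon_0$ is a small absolute constant. Consider
$$\ell_i(y)=-a(ih)\frac{|y|^2}{2v_i}-z_i. \tag{4}$$
For the point mass at the origin, this model has relative score error $|1-a(ih)|$ at level $i$.

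For two modes, let $\mu$ be uniform on $\{m,-m\}$. On the half-space $\langle y,m\rangle>0$, use (4) centred at $m$. On the other half-space, use (4) centred at $-m$ with $a\equiv1$. Each half-space has its own constants $z_i^\pm$, with $z_n^+=z_n^-$ normalizing.

**Proposition 7 (Mass and mode weights).** *Let $h\le h_0$, use self scores, and let the constants minimize $\mathcal L$.*

1. *For one mode,*
$$\log\int e^{\ell_0}=\frac d2\Big[a(0)-1-\log a(0)-\int_0^L(1-a)^2\Big]+O\big(L(\sqrt d+hd)\big).$$
2. *For two modes with $a(0)=1$, the learned log-odds of $m$ against $-m$ converge, as $|m|\to\infty$, to*
$$-\frac d2\int_0^L(1-a)^2+O\big(L(\sqrt d+hd)\big).$$

The proof is in Appendix A.3. The bracket is negative if $a(0)=1$ and $a\not\equiv1$. It equals $\epsilon^2/6+O(\epsilon^3)$ for $a(\lambda)=1+\epsilon(1-\lambda)_+$. In that case the properly normalized EBM is worse than reported, by a constant number of bits per dimension.

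In the second statement, both modes have the right shape at the cleanest level, and maximum likelihood there gives equal weights. stNCE-s suppresses one mode by a factor exponential in $d$, only because it denoises that mode slightly worse at intermediate levels.

## 7 Discussion

When its loss is near chance, stNCE-s compresses a diffusion ELBO into one network evaluation. Its reported likelihood is then a valid upper bound on the entropy up to $O(L(\sqrt d+hd))$, and a sound criterion for comparing models. The energy also inherits the bias of the ELBO, which matters when relative mode weights are the goal, as in molecular applications. For any kernel and without regularity, (2) gives a simple check: adding the mean logits $\sum_i\mathbb E_{P_i}F_i$ to the reported NLL yields an exact variational bound.

**Limitations and future directions.** Theorem 2 is stated in terms of the attained loss. We prove that a loss at most chance is attained only in the Gaussian examples. We use neighbouring levels on a fixed ladder, whereas [1] samples times continuously, and we evaluate at the cleanest trained level. We have not optimized the constants or measured $\beta$ for trained networks, so the results do not certify the value 2.94. A natural next step is to replace the uniform derivative bounds by averaged ones.

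## Appendix A: Theoretical results

### A.1 Useful lemmas

We use three classical inequalities [16]. Let $\pi$ be a density such that $-\log\pi$ is $\lambda$-strongly convex, and let $\pi'$ be another density.

- **Talagrand:** some coupling of $\pi'$ and $\pi$ has mean squared distance at most $\frac2\lambda\mathrm{KL}(\pi'\|\pi)$.
- **Poincaré:** $\mathrm{Var}_\pi f\le\frac1\lambda\mathbb E_\pi|\nabla f|^2$.
- **Log-Sobolev:** $\mathrm{KL}(\pi'\|\pi)\le\frac1{2\lambda}\mathbb E_{\pi'}|\nabla\log(\pi'/\pi)|^2$.

We also use Tweedie's formula, $\mathbb E[Y_{i-1}-Y_i\mid Y_i]=\Delta_is_i(Y_i)$. The Fisher information $I(v)=\mathbb E_{q_v}|\nabla\log q_v|^2$ is non-increasing and at most $d/v$. The entropy of $q_v$ has derivative $I(v)/2$, by de Bruijn's identity.

Let $Q_i^*$ be the law $Q_i$ with $b_i=s_i$, and put
$$k_i=\mathrm{KL}(P_i\|Q_i^*),\qquad \tau_i=h^2d+k_i.$$
The first lemma is a version of known discretization bounds [17, 18].

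**Lemma 8 (Discretization).** *We have $\sum_ik_i\le2Lhd$, and hence $\sum_i\tau_i\le3Lhd$. For any square-integrable drifts,*
$$-\mathbb E\mathcal B(Y_0)=H+K+\tfrac12\sum_i\Delta_i\|b_i-s_i\|_i^2+\sum_ik_i .$$

*Proof.* Let $H_i$ be the entropy of $q_i$, and let $I_i=I(v_i)$. By Tweedie's formula, the last two terms of (1) have $P_i$-mean $\frac{\Delta_i}2(\|b_i-s_i\|_i^2-I_i)$. Therefore
$$-\mathbb E\mathcal B(Y_0)=H_n+K+\sum_i\tfrac{\Delta_i}2\big(\|b_i-s_i\|_i^2-I_i\big).$$
Taking the true densities and $b_i=s_i$ in (1) gives $k_i=H_i-H_{i-1}-\frac{\Delta_i}2I_i$. Together these prove the identity.

Put $u_i=v_iI_i\in[0,d]$. By de Bruijn's identity, monotonicity of $I$, and $\Delta_i\le hv_i$,
$$k_i\le\tfrac{\Delta_i}2(I_{i-1}-I_i)\le\tfrac h2(e^hu_{i-1}-u_i).$$
The sum is at most $\frac h2\big(d+(e^h-1)nd\big)\le2Lhd$. ∎

For the next lemma, fix $i$ and draw $Y'\sim q_i$. Given $Y'$, draw $Y$, $Y^*$ and $\tilde Y$ from the conditional laws under $P_i$, $Q_i^*$ and $Q_i$. Couple the first two conditionally by Talagrand's inequality, so that
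$$\mathbb E|Y-Y^*|^2\le2hk_i. \tag{5}$$
Let $F$, $F^*$ and $\tilde F$ be the values of $F_i(\cdot,Y')$ at these three points. Write $\mathbb E'$ for expectation given $Y'$.

**Lemma 9 (One step).** *Let the model be $\beta$-regular, and let $\sqrt{v_i}\,\|b_i\|_i\le2\beta\sqrt d$. Then:*

*(a)* $|\mathbb EF-\mathbb EF^*|\le C\tau_i$.

*(b)* $\mathbb E\big|\mathbb E'F^*-\mathbb E'\tilde F-\Delta_i\langle\nabla\ell_i-b_i,s_i-b_i\rangle(Y')\big|\le Ch^2d$.

*With self scores, we also have:*

*(c)* $\mathbb E|F-F^*|\le C\tau_i$.

*(d) For $G\in\{F^*,\tilde F\}$, both $\mathbb E(G-\mathbb E'G)^2$ and $\mathbb E|\mathbb E'G-r_i(Y')|$ are at most $Ch^2d$.*

*Proof.* The statements are scale invariant, so take $v_i=1$ and drop the index from $\Delta$, $s$, $b$ and the norm. Then $\Delta\le h$ and $\|s\|\le\sqrt d$. Also $\|\nabla^2\ell_{i-1}\|_{\rm op}\le2\beta$ and $|\nabla\operatorname{tr}\nabla^2\ell_{i-1}|\le2\beta\sqrt d$. Each of $Y$, $Y^*$ and $\tilde Y$ has mean squared distance at most $Chd$ from $Y'$.

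*(a)* Expanding $\ell_{i-1}$ around $y'$ gives
$$F_i(y,y')=F_i(y',y')+\langle w,y-y'\rangle+R(y),$$
where $w=\nabla\ell_{i-1}(y')-b(y')$ and $|\nabla R(y)|\le2\beta|y-y'|$. By Cauchy–Schwarz and (5),
$$\mathbb E|R(Y)-R(Y^*)|\le2\beta\,\mathbb E\big[(|Y-Y'|+|Y^*-Y'|)\,|Y-Y^*|\big]\le Ch\sqrt{dk_i}\le C\tau_i. \tag{6}$$
The linear terms have equal means, because $\mathbb E'Y=\mathbb E'Y^*$ by Tweedie's formula.

*(b)* Let $\bar\ell=\ell_{i-1}*\gamma_\Delta$, whose Hessian is also bounded by $2\beta$. With $s$ and $b$ evaluated at $Y'$,
$$\begin{aligned}\mathbb E'F^*-\mathbb E'\tilde F&=\bar\ell(Y'+\Delta s)-\bar\ell(Y'+\Delta b)-\Delta\langle b,s-b\rangle\\&=\Delta\langle\nabla\bar\ell(Y')-b,s-b\rangle+O\big(\beta\Delta^2(|s|^2+|b|^2)\big).\end{aligned}$$
The remainder has mean at most $Ch^2d$. The heat equation gives
$$\nabla\bar\ell-\nabla\ell_{i-1}=\tfrac12\int_0^\Delta(\nabla\operatorname{tr}\nabla^2\ell_{i-1})*\gamma_t\,dt,$$
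whose length is at most $\beta h\sqrt d$. With the last regularity condition, $\|\nabla\bar\ell-\nabla\ell_i\|\le2\beta h\sqrt d$. Replacing $\nabla\bar\ell$ by $\nabla\ell_i$ therefore costs at most $2\beta h^2\sqrt d\,\|s-b\|\le Ch^2d$.

*(c)* Since $0\le\kappa-1\le h/4$, self scores satisfy $\|\nabla\ell_i-b\|\le Ch\sqrt d$ and $\|w\|\le Ch\sqrt d$. By (5), $\mathbb E|\langle w,Y-Y^*\rangle|\le C\tau_i$. Adding (6) proves the claim.

*(d)* We have $\nabla_yF_i=w+\nabla R$, so $\mathbb E|\nabla_yF_i|^2\le Chd$ at both $Y^*$ and $\tilde Y$. These points are conditionally Gaussian with covariance $\Delta I$. The Poincaré inequality gives the variance bound.

For the means, consider the model's posterior $\pi(y)\propto e^{\ell_{i-1}(y)}\gamma_\Delta(Y'-y)$. It is $\frac1{2\Delta}$-strongly log-concave, since $2\beta\Delta\le\frac12$. Let $\tilde\pi$ be the conditional density of $\tilde Y$. The definitions of $F_i$ and $r_i$ give $\pi/\tilde\pi=e^{F_i(\cdot,Y')-r_i(Y')}$. By the log-Sobolev inequality,
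$$0\le r_i(Y')-\mathbb E'\tilde F=\mathrm{KL}(\tilde\pi\|\pi)\le\Delta\,\mathbb E'|\nabla_yF_i(\tilde Y,Y')|^2 .$$
The right side has mean at most $Ch^2d$, which settles $G=\tilde F$. The case $G=F^*$ follows from (b), because $\Delta\|\nabla\ell_i-b\|\,\|s-b\|\le Ch^2d$. ∎

### A.2 Self scores (Theorems 1 and 2, Corollary 3)

**Proof of Theorem 1.** The function $\mathrm{sp}$ is $1$-Lipschitz and satisfies $0\le\mathrm{sp}''\le\frac14$. Hence, for either sign,
$$\big|\mathbb E\,\mathrm{sp}(\pm G)-\mathbb E\,\mathrm{sp}(\pm r_i)\big|\le\tfrac18\mathbb E(G-\mathbb E'G)^2+\mathbb E|\mathbb E'G-r_i| .$$
By Lemma 9(d), this is at most $Ch^2d$ for $G=F^*$ and $G=\tilde F$. By Lemma 9(c), replacing $F^*$ with $F$ costs $C\tau_i$. So the $i$-th term of the loss is within $C\tau_i$ of
$$\mathbb E[\mathrm{sp}(-r_i)+\mathrm{sp}(r_i)]=2\log2+\mathbb E\rho(r_i).$$
By Lemma 8, the average of the $\tau_i$ is at most $3h^2d$. ∎

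**Proof of Theorem 2.** Lemma 9(c) and (d) give $\mathbb E_{P_i}|F_i-r_i|\le C(\tau_i+h\sqrt d)$. Put $\bar r=\frac1n\sum_i\mathbb E|r_i(Y_i)|$. By (2) and Lemma 8,
$$\mathbb E|\ell_0-\mathcal B|(Y_0)\le\sum_i\mathbb E_{P_i}|F_i|\le n\bar r+CL(\sqrt d+hd).$$
Since $\rho$ is even and convex, Theorem 1 and Jensen's inequality give $\rho(\bar r)\le x$, where $x=\eta+Ch^2d$. Inverting $\rho$,
$$\bar r\le x+2\log\big(1+\sqrt{1-e^{-x}}\big)\le x+2\sqrt x .$$
As $nh=L$, we obtain $n\bar r\le C\delta$. ∎

**Proof of Corollary 3.** The first statement follows from Theorem 2, the bound $\mathcal B\le\log\hat q$, and Gibbs' inequality.

For the second, $u_+\le e^u$ gives $\mathbb E(\mathcal B-\log q_0)_+\le\int e^{\mathcal B}\le1$. Now apply Theorem 2 and $\delta\ge1$.

For the third, $\Delta_i\|b_i-s_i\|_i^2$ and $\Delta_i\|\nabla\ell_i-s_i\|_i^2$ differ by at most $Ch^2d$. Lemma 8 and Theorem 2 then give $|\mathrm{NLL}-H-J|\le C\delta$. Moreover,
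$$\mathbb E|\ell_0-\log q_0|=\mathrm{NLL}-H+2\,\mathbb E(\ell_0-\log q_0)_+,$$
and the second statement bounds the last term.

For the fourth, $\mathbb E_{q_A}[\ell_0-\log q_0]=\log(M/w)-\mathrm{KL}(q_A\|p_A)$. Theorem 2 gives $\mathbb E_{q_A}|\ell_0-\mathcal B|\le C\delta/w$. ∎

### A.3 Gaussian models (Propositions 4 and 7)

Let $\mu$ be the point mass at the origin. For small $\epsilon_0$ and $h_0$, the model (4) is $2$-regular. We use the inequality
$$\mathrm{sp}(x)\le\log2+\tfrac23\big(e^{3x/4}-1\big). \tag{7}$$
To check it, let $g(u)=\frac23(u^{3/4}-1)-\log\frac{1+u}2$. Its derivative has the sign of $1+u-2u^{1/4}$. This expression is convex, is positive at $0$, and crosses zero upwards at $1$. So $g$ increases, then decreases until $1$, then increases. Since $g(0)>0$ and $g(1)=0$, we have $g\ge0$.

**Lemma 10 (Exponential moments).** *Let $\alpha_P=\mathbb E_{P_i}e^{-3F_i/4}$ and $\alpha_Q=\mathbb E_{Q_i}e^{3F_i/4}$. For small absolute $\epsilon_0$ and $h_0$, the model (4) with self scores satisfies $\alpha_P\alpha_Q\le e^{-h^2d/16}$.*

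*Proof.* Take $v_i=1$. Write $a=a(ih)$, $\tilde a=e^ha((i-1)h)$ and $\omega=\epsilon_0+\sqrt h$. The logit is $z_i-z_{i-1}$ plus a sum, over the coordinates, of independent copies of
$$\phi=Ay'^2+By'u-\tfrac{\tilde a}2u^2,\qquad u=y-y',$$
where $A=\frac12(a-\tilde a+\Delta\kappa^2a^2)$ and $B=\kappa a-\tilde a$. Both $\tilde a-a$ and $\Delta\kappa^2a^2$ equal $h(1+O(\omega))$. Thus $A=O(h\omega)$ and $B=O(h)$.

With $y'$ and $\xi$ independent standard normals,
$$u=-\Delta y'+\sqrt{\Delta(1-\Delta)}\,\xi\ \text{ under }P_i,\qquad u=-\Delta\kappa ay'+\sqrt\Delta\,\xi\ \text{ under }Q_i .$$
In both cases, $\phi+\frac h2\xi^2$ is a quadratic form in $(y',\xi)$ with coefficients $O(h\omega)$. So $\phi$ has variance $\frac{h^2}2(1+O(\omega))$ under both laws. Its means differ by
$$\mathbb E_{P_i}\phi-\mathbb E_{Q_i}\phi=B\Delta(\kappa a-1)+\tfrac{\tilde a}2\Delta^2\kappa^2a^2=\tfrac{h^2}2(1+O(\omega)).$$
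For a Gaussian quadratic form with coefficients $O(h)$, the second-order cumulant expansion has error $O(h^3)$. Hence
$$\tfrac1d\log(\alpha_P\alpha_Q)=h^2\big(-\tfrac38+\tfrac9{32}+O(\omega)\big)\le-\tfrac{h^2}{16}. \qquad∎$$

**Proof of Proposition 4.** For the first statement, start from the true model $\ell_i=\log q_i$, which is (4) with $a\equiv1$. The function $\psi(t)=\log\int P_i^tQ_i^{1-t}$ is convex and vanishes at $0$ and $1$. We have $\log\alpha_P=\psi(\frac14)$ and $\log\alpha_Q=\psi(\frac34)$. Convexity gives $3\psi(\frac14)\le\psi(\frac34)$ and $3\psi(\frac34)\le\psi(\frac14)$. By Lemma 10, both $\alpha_P$ and $\alpha_Q$ are then at most $e^{-h^2d/64}$.

Now use $\ell_i=\log q_i+(n-i)\sigma$, with $\sigma=\max(h\sqrt d/5,\ h^2d/48)$. This keeps the kernel unchanged and adds $\sigma$ to every logit. By (7) and $\log\cosh x\le\min(x^2/2,|x|)$,
$$\mathcal L\le2\log2+\tfrac43\big(e^{-h^2d/64}\cosh(3\sigma/4)-1\big)\le2\log2 .$$
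Finally, $H-\mathrm{NLL}=n\sigma\ge L(\sqrt d+hd)/53$.

For the second statement, fix $d$, $h$ and $n$. Take the form (4) with a constant $a\to\infty$, with $z_n$ normalizing and $z_i-z_{i-1}=a^{5/4}$. Then $\mathrm{NLL}=O(a)-na^{5/4}\to-\infty$. With $v_i=1$ and positive constants $c_1,c_2$ independent of large $a$, formula (1) gives
$$F_i\ge a^{5/4}-c_1a(|y|^2+|y'|^2)\ \text{ under }P_i,\qquad F_i\le a^{5/4}+c_1a|\xi|^2-c_2a^3|y'|^2\ \text{ under }Q_i .$$
The second bound uses $y=(1-\Delta\kappa a)y'+\sqrt\Delta\,\xi$. By Gaussian tails, the $P_i$ term of the loss tends to zero. So does the $Q_i$ term outside an event $|y'|^2=O(a^{-7/4})$. That event contributes $O(a^{5/4-7d/8})$, which tends to zero for $d\ge2$. ∎

**Proof of Proposition 7.** For one mode, the increments $z_i-z_{i-1}$ can be chosen so that $\alpha_P=\alpha_Q$ at every step. Lemma 10 and (7) then give $\mathcal L\le2\log2$. The minimizing constants therefore have $\eta=0$. Also $K=0$, and
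$$J=\frac d2(1-e^{-h})\sum_i(1-a(ih))^2=\frac d2\int_0^L(1-a)^2+O(Lhd).$$
The normalized model at level $0$ is $\mathcal N(0,v_0I/a(0))$, so
$$\log\int e^{\ell_0}=\tfrac d2\big(a(0)-1-\log a(0)\big)-(\mathrm{NLL}-H).$$
The third statement of Corollary 3 proves the first claim.

For two modes, the self scores are defined almost everywhere and do not depend on the constants. The loss is therefore convex in the $2n$ variables $z_i^\pm-z_n^\pm$. The probability that either point of a pair leaves the half-space of its data point decays exponentially in $|m|^2$, while the logit has $L^2$ norm $O(|m|^2)$. So the loss converges pointwise to the average of the one-mode losses with profiles $a$ and $1$.

This limit is strictly convex and coercive, so the minimizers converge to its minimizer. For profile $1$, the optimal increments are the true ones. For profile $a$, since $a(0)=1$, the optimal $\ell_0$ is $\log q_0$ plus a constant, namely its log-mass. The learned log-odds converge to that constant, which the first claim evaluates. ∎

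### A.4 General drifts (Theorem 5 and Proposition 6)

**Proof of Theorem 5.** Constants here may depend on everything except $n$ and $i$. The hypotheses of Lemma 9 hold for some $\beta$ and all large $n$. Let $m_i$ be the mean of $F_i$ under the mixture $M_i=\frac12(P_i+Q_i)$. By Lemma 9(a) and (b),
$$\mathbb E_{P_i}F_i=m_i+\tfrac{\Delta_i}2\mathbb E_{q_i}\langle\nabla\ell_i-b_i,s_i-b_i\rangle+O(\tau_i).$$
By (2), $\mathrm{NLL}=-\mathbb E\mathcal B(Y_0)-\sum_i\mathbb E_{P_i}F_i$. Lemma 8 now gives
$$\mathrm{NLL}=H+K+\tfrac12\sum_i\Delta_i\,\mathbb E_{q_i}\langle s_i-\nabla\ell_i,s_i-b_i\rangle-\sum_im_i+O(h).$$
Since $\mu$ has compact support, $s$ grows at most linearly. The integrand in (3) is thus continuous in $v$, by dominated convergence. As $\kappa\to1$, the first sum converges to the integral.

It remains to show that $\sum_im_i\to0$. Setting the derivative of $\mathcal L$ in $z_i-z_{i-1}$ to zero gives
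$$\mathbb E_{M_i}\tanh(F_i/2)=0 .$$
Under $M_i$, every fixed $L^p$ norm of $y-y'$ is $O(\sqrt h)$. The growth assumptions then give $\|F_i-m_i\|_{L^3(M_i)}=O(\sqrt h)$. Since $\tanh$ is $1$-Lipschitz, $\tanh(m_i/2)=O(\sqrt h)$, and so $m_i=O(\sqrt h)$. The bound $|x-2\tanh(x/2)|\le|x|^3/12$ improves this to
$$|m_i|\le\tfrac1{12}\mathbb E_{M_i}|F_i|^3=O(h^{3/2}).$$
Summing over the $L/h$ steps gives $O(\sqrt h)$.

For time score matching, let $\ell=U-z(v)$. Minimizing $\mathbb E_{q_v}(\partial_v\ell-\partial_v\log q_v)^2$ over $z'(v)$ gives $\mathbb E_{q_v}\partial_v(\log q_v-\ell)=0$. The heat equation and integration by parts then give
$$\tfrac{d}{dv}\mathbb E_{q_v}[\log q_v-\ell]=-\tfrac12\mathbb E_{q_v}\langle s,s-\nabla U\rangle .$$
The expectation on the left equals $\mathrm{NLL}-H$ at $v_0$ and $K$ at $V$. Integrating proves the claim. ∎

**Proof of Proposition 6.** Put $w=b-\nabla U$ and $A_v=e^{-U}\nabla\cdot(e^Uw)=\nabla\cdot w+\langle\nabla U,w\rangle$. Integration by parts gives
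$$\mathbb E_{q_v}\langle s-\nabla U,s-b\rangle=\mathbb E_{q_v}|s-\nabla U|^2+\mathbb E_{q_v}A_v. \tag{8}$$
If $A_v\equiv0$ for all $v$, then (3) equals its value for self scores, which is at least $H$.

Conversely, take $\mu=(1+\epsilon\varphi)\nu$, where $|\varphi|\le1$, $\int\varphi\,d\nu=0$ and $|\epsilon|\le\frac12$. Then $q_v=e^U(1+\epsilon\chi)$, where $\chi(y)$ is the posterior mean of $\varphi(X)$ under the prior $\nu$. Its gradient is $\mathrm{Cov}(\varphi(X),X\mid y)/v$, which is bounded. Hence $K$ and the first term on the right of (8) are $O(\epsilon^2)$. Also $\int A_ve^U=0$. With cleanest level $u$, the limit (3) therefore exceeds the entropy by
$$\frac\epsilon2\int_u^V\!\!\int\varphi\,(A_v*\gamma_v)\,d\nu\,dv+O(\epsilon^2).$$

If this is non-negative for both signs of $\epsilon$ and every $u$, then the inner integral, which is continuous in $v$, vanishes for every $v$ and $\varphi$. Thus $A_v*\gamma_v$ is constant on the support of $\nu$. The constant is its $\nu$-mean, $\int A_ve^U=0$. The function $A_v*\gamma_v$ is real analytic and the support has interior, so it vanishes everywhere. Finally, $A_v$ is a tempered distribution and the Fourier transform of $\gamma_v$ has no zeros, so $A_v\equiv0$. ∎
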